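# Approximation of compositional functions with repeated nodes and feedback by ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** ReLU neural network; Compositional functions; Feedback; The curse of dimensionality

**Abstract.** Gong, Kang and Fahroo proved that a Lipschitz compositional function with $N$ nonlinear nodes, each having at most $r$ inputs, is approximated by ReLU networks with $W$ parameters with error $O(N^{1+2/r}W^{-2/r})$. Their construction uses one subnetwork per node. We show that, to leading order, a node function has to be paid for only once, even when its occurrences feed one another. Under the same assumption and without weight sharing, the uniform error for large $W$ is at most $CS\min\{N,d\sqrt\kappa\}^{2/r}W^{-2/r}$. Here $d$ is the input dimension, $\kappa$ is the number of distinct node functions, $S$ is the total sensitivity, and $C$ is an absolute constant. The bound is sharp up to a factor $O(d^{2/r})$, and the rate persists on well-posed graphs with feedback loops. For $r\ge2$, it follows that trajectories of control systems are approximated at the optimal rate $W^{-2/r}$, in place of the earlier $W^{-2/(r+2)}$.

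## 1. Introduction

The cost of approximating a general Lipschitz function grows exponentially with the number of its variables. This curse of dimensionality limits many computational methods in nonlinear control. One explanation for the success of deep neural networks on such problems is that the functions of interest are compositions of functions with few inputs [1–3].

For a single function on a cube, the optimal ReLU rates are known [4–7]. In particular, $W$ parameters approximate a Lipschitz function of $r$ variables with error $O(W^{-2/r})$ [4]. Gong, Kang and Fahroo [1] carried this rate over to functions defined on a directed acyclic graph (DAG) whose nonlinear nodes have at most $r$ inputs. Related work covers other families of components, width–depth tradeoffs, low intrinsic dimension, anisotropic smoothness and partial differential equations [8–12]. These constructions approximate the components separately and then connect the resulting networks.

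In dynamical systems the same component usually occurs many times. A coupling law is repeated for every pair of agents, and a vector field is repeated at every time step. Separate approximation pays for each occurrence. For this reason the bound of [1] for trajectories requires $\epsilon^{-1-r/2}$ parameters for accuracy $\epsilon$, although the vector field itself requires only $\epsilon^{-r/2}$.

In this paper we strengthen the main theorem of [1] in two directions. (1) We remove the number of nodes from the leading term of the network size. That term depends instead on the input dimension, the total sensitivity and the number of *distinct* node functions, however deeply their occurrences are nested. (2) We allow the graph to have cycles, without assuming contraction or monotonicity. The first result gives the optimal rate $W^{-2/r}$ for trajectories when $r\ge2$, with no logarithmic loss. For $r=1$ it improves the exponent from $2/3$ to $3/2$, up to logarithms, while our lower bound has exponent $2$.

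The proof evaluates the whole graph at successively finer resolutions. Each pass predicts where the next one will evaluate the nodes, so all required values can be fetched in advance by one shared subnetwork. Several ingredients are borrowed. Storing many bits in one weight goes back to [13] and underlies [4]. Evaluating many independent copies of a Boolean function for the price of one is due to Uhlig [14], and our routing step adapts ideas from multiselection circuits [15] and batch codes [16]. Chinese remainder encoding is classical and was used for networks with nonstandard activations in [17]. We also use product and remainder trees [18] and the median device of [6,19]. Predicting a fine computation by a coarse one is familiar from the parareal method [20].

Section 2 introduces compositional functions and their inexact evaluations. Section 3 contains the main result, a lower bound and the extension to cycles. Sections 4 and 5 treat trajectories and a Lyapunov function, and Section 6 concludes. Two auxiliary network constructions are proved in the Appendix.

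## 2. Compositional functions

As an illustration, consider $d$ agents coupled through one Lipschitz function $g$,

$$f_i(\mathbf x)=\sum_{j=1}^d a_{ij}\,g(x_i,x_j),\qquad |a_{ij}|\le1,\quad i=1,\dots,d. \tag{1}$$

The graph of $\mathbf f$ has $d^2$ nonlinear nodes. The graph of $K$ Euler steps for $\dot{\mathbf x}=\mathbf f(\mathbf x)$ has $Kd^2$ of them. Both contain only one nonlinear function.

Throughout, $\|\cdot\|$ is the maximum norm, Lipschitz constants refer to this norm, and $\sigma(u)=\max\{u,0\}$. The letters $C,c$ denote positive absolute constants whose values may change.

**Definition 1** (*Compositional function [1,2]*)**.** A compositional function $(\mathbf f,\mathcal G)$ is a map $\mathbf f:[-R,R]^d\to\mathbb R^q$ together with a DAG $\mathcal G$ that computes it. Each non-input node $v$ applies a real function $f_v$ to the values of its $d_v$ predecessors. Input nodes, affine nodes and nodes applying $\sigma$ are called *exact*. The others are called *general* and form the set $\mathcal V_G$, assumed nonempty. We write $|\mathcal G|$ for the total number of nodes and edges.

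**Assumption 1.** Every general node $f_v$ is defined on a cube $\mathbf a_v+R_v[0,1]^{d_v}$ and has a Lipschitz constant $l_v>0$. An argument outside this cube is projected onto it coordinatewise.

In [1] it is also required that the range of every node lie within the domains of its successors, so that no projection takes place. We call this the *compatible* case. It is needed only to compare the two results.

**Definition 2** (*Profile*)**.** The profile of a general node $v$ is

$$g_v(\xi)=\frac{f_v(\mathbf a_v+R_v\xi)-f_v(\mathbf a_v)}{l_vR_v},\qquad \xi\in[0,1]^{d_v}.$$

It is 1-Lipschitz and vanishes at the origin. Its range $I_v\subseteq[-1,1]$ is an interval containing $0$.

Given $\mathbf x$ and a vector $\gamma=(\gamma_v)_{v\in\mathcal V_G}$, assign the value $f_v(\mathbf a_v)+l_vR_v\gamma_v$ to each general node and evaluate the exact nodes. This determines an output $\mathbf y(\mathbf x,\gamma)$. It also determines the argument of each general node, which after projection and rescaling is a point $\xi_v(\mathbf x,\gamma)\in[0,1]^{d_v}$. These maps are Lipschitz in $(\mathbf x,\gamma)$.

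**Definition 3** (*$\delta$-evaluation*)**.** For $\delta\ge0$, the vector $\gamma$ is a $\delta$-evaluation at $\mathbf x$ if

$$\gamma_v\in I_v\quad\text{and}\quad|\gamma_v-g_v(\xi_v(\mathbf x,\gamma))|\le\delta\qquad\text{for all }v\in\mathcal V_G.$$

On a DAG there is a unique $0$-evaluation $\gamma^*(\mathbf x)$, and $\mathbf f(\mathbf x)=\mathbf y(\mathbf x,\gamma^*(\mathbf x))$. We put $\xi_v^*(\mathbf x)=\xi_v(\mathbf x,\gamma^*(\mathbf x))$.

## 3. ReLU network approximation of compositional functions

As in [1,4], networks are feedforward, connections may skip layers, and weights are arbitrary real numbers. The *size* is the total number of weights and biases. Equal weights on different connections are counted separately. We also use affine units, which can be eliminated at a constant factor in size through $u=\sigma(u)-\sigma(-u)$.

Let $N=|\mathcal V_G|$ and $r=\max_{v\in\mathcal V_G}d_v$; the latter is $d^{\mathbf f}_{max}$ in [1]. The sensitivity $s_v$ of [1] is a Lipschitz constant of the output with respect to the value of node $v$, when the graph is truncated at the layer of $v$. For an output node it is $1$. Let $L_{max},R_{max},S_{max}$ be the maxima of $l_v,R_v,s_v$ over $\mathcal V_G$. We first recall the result to be improved.

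**Theorem 1** (*[1, Theorem 2]*)**.** *In the compatible case of Assumption 1, for all sufficiently large $W$ there is a ReLU network of size at most $W$ with uniform error at most*

$$C_1L_{max}R_{max}S_{max}\,N^{1+2/r}\,W^{-2/r}, \tag{2}$$

*where $C_1$ depends on the input dimensions of the general nodes.*

Our bound uses the following features.

**Definition 4.** Let $\kappa$ be the number of distinct profiles. A *total sensitivity* $S>0$ and an *internal gain* $\Gamma\ge1$ are constants such that every $\delta$-evaluation $\gamma$ at every $\mathbf x\in[-R,R]^d$ satisfies

$$\|\mathbf y(\mathbf x,\gamma)-\mathbf f(\mathbf x)\|\le S\delta,\qquad \max_v\|\xi_v(\mathbf x,\gamma)-\xi^*_v(\mathbf x)\|\le\Gamma\delta. \tag{3}$$

Induction along the DAG shows that such constants always exist. In the compatible case, a $\delta$-evaluation keeps every node in its range. Removing its errors one at a time, starting from the last layer, changes the output by at most $s_vl_vR_v\delta$ at node $v$; compare [1, Proposition 1]. Hence we may take

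$$S\le\sum_{v\in\mathcal V_G}s_vl_vR_v\le L_{max}R_{max}S_{max}N. \tag{4}$$

**Theorem 2.** *Let $(\mathbf f,\mathcal G)$ satisfy Assumption 1, and let $L$ be a Lipschitz constant of $\mathbf f$. For every $\epsilon>0$ there is a ReLU network $\mathbf f^{NN}$ with $\|\mathbf f-\mathbf f^{NN}\|\le\epsilon$ on $[-R,R]^d$ whose size is at most*

$$Cd\sqrt\kappa\left(\frac{8S}{\epsilon}\right)^{r/2}+d\,|\mathcal G|\,(C\Gamma)^r\lambda^c,\qquad \lambda=\log_2\!\left(2|\mathcal G|\Gamma+\frac{S+RL}{\epsilon}\right). \tag{5}$$

*Moreover, for all sufficiently large $W$ there is a ReLU network of size at most $W$ such that*

$$\|\mathbf f(\mathbf x)-\mathbf f^{NN}(\mathbf x)\|\le CS\min\{N,d\sqrt\kappa\}^{2/r}\,W^{-2/r}\qquad\text{for all }\mathbf x\in[-R,R]^d. \tag{6}$$

The proof uses tables of the profiles. For $k\ge0$, define the *address* of a point $\xi$ of the unit cube coordinatewise by

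$$\nu^k(\xi)=\min\{\lfloor2^k\xi\rfloor,\,2^k-1\}.$$

For a profile $g$, let $T_g^k(\nu)$ be $2^kg(2^{-k}\nu)$ rounded toward zero to an integer. Put $g^k(\xi)=2^{-k}T^k_g(\nu^k(\xi))$. Then $g^k$ takes values in the range of $g$, $g^0=0$, and

$$|g^k-g|\le2^{1-k}. \tag{7}$$

**Lemma 1.** *Fix $\kappa$ profiles with at most $r$ variables, and let $k\ge1$ and $Q\ge\kappa$. There is a ReLU network that receives any $Q$ pairs consisting of the index of a profile $g$ and an address $\nu$, and returns the $Q$ values $T^k_g(\nu)$ exactly. Its size is at most*

$$C\sqrt{\kappa2^{kr}}+CQ\,(kr+\log_2 2Q)^c.$$

**Proof.** Add dummy variables so that all profiles have $r$ variables. List the $2^{kr}$ addresses in snake order, that is, by the reflected Gray code in base $2^k$. Consecutive addresses are at distance one, so consecutive values of $T_g^k$ differ by $-1$, $0$ or $1$.

Cut each list into runs of $n=kr+2\lceil\log_22Q\rceil$ entries, the last run possibly shorter. A run is described by its first value and its increments, which fit in a word of $b=3n$ bits. There are $M=\kappa\lceil2^{kr}/n\rceil$ words, and

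$$b\ge\log_2(2MQ),\qquad Mb\le3\kappa2^{kr}+3Qn.$$

By Proposition 2 in the Appendix, any $Q$ words can be retrieved at cost $C\sqrt{Mb}+CQb^c$. Locating the word for a request and decoding the requested entry take time polynomial in $b$. By (O3) in the Appendix, they cost $Cb^c$ per request. ♦

**Proof of Theorem 2.** Lemma 1 needs all its requests at once, whereas the argument of a node depends on the values of earlier nodes. The first step resolves this conflict.

*Step 1: Predicting the addresses.* Fix $\mathbf x$. Evaluate the graph with every profile $g_v$ replaced by $g_v^k$. Denote the resulting values by $\gamma^k$, the arguments by $\xi_v^k$, and their addresses by $\nu_v^k=\nu^k(\xi_v^k)$. In particular, $\nu_v^0=0$.

By (7), $\gamma^k$ is a $2^{1-k}$-evaluation. Applying (3) at levels $k$ and $k-1$ gives

$$\|\xi_v^k-\xi_v^{k-1}\|\le\Gamma(2^{1-k}+2^{2-k})=6\Gamma2^{-k}.$$

The coordinates of $2^k\xi_v^k-\nu_v^k$ lie in $[0,1]$, and those of $2^k\xi_v^{k-1}-2\nu_v^{k-1}$ lie in $[0,2]$. Therefore

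$$\|\nu_v^k-2\nu_v^{k-1}\|\le6\Gamma+2. \tag{8}$$

Thus pass $k-1$ confines every address of pass $k$ to a known window of at most $(12\Gamma+5)^r\le(17\Gamma)^r$ points.

Let $J\ge0$ be the least integer with $2^{1-J}S\le\epsilon/2$. Then

$$\|\mathbf y(\mathbf x,\gamma^J)-\mathbf f(\mathbf x)\|\le\epsilon/2, \tag{9}$$

and either $J=0$ or $2^J\le8S/\epsilon$.

*Step 2: A network on a finite set.* Let $\mathcal X\subset[-R,R]^d$ be finite, so that the operations (O1)–(O3) of the Appendix are available. We compute $\mathbf y(\mathbf x,\gamma^J)$ on $\mathcal X$ in $J$ stages. Stage $k$ receives $\mathbf x$ and all $\nu_v^{k-1}$, and has two parts.

1. For each general node $v$, it requests $T^k_{g_v}$ at every point of the window (8). Points outside the address grid are projected onto it. The total number $Q$ of requests satisfies $\kappa\le Q\le N(17\Gamma)^r$. One network from Lemma 1 answers all of them.
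2. It traverses $\mathcal G$ in topological order. Exact nodes are evaluated directly. At a general node it computes $\xi_v^k$, obtains $\nu_v^k$ by (O2), and compares this address with each point of the window. By (8) there is a match, and the corresponding table entry gives $\gamma_v^k$.

The second part costs at most $Ck|\mathcal G|+CrQ$. We have $J\le C\lambda$ and $kr+\log_22Q\le Cr\lambda$. The leading terms from Lemma 1 form a geometric series in $k$ with ratio at least $\sqrt2$. After absorbing powers of $r$ into $C^r$, the total size is at most

$$W_0=C\sqrt\kappa\,(8S/\epsilon)^{r/2}+|\mathcal G|(C\Gamma)^r\lambda^c.$$

This bound does not depend on $\mathcal X$.

*Step 3: Passing to the whole cube.* Let $n\ge0$ be the least integer for which $h=2R2^{-n}$ satisfies $Lh\le\epsilon/2$. Then $n\le C\lambda$. Take for $\mathcal X$ the grid of spacing $h$ in $[-R,R]^d$, and put $\eta=1/(2d+1)$. For $j=0,\dots,2d$, define $\mathbf x^{(j)}\in\mathcal X$ by

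$$x_i^{(j)}=-R+h\lfloor u_{ij}\rfloor,\qquad u_{ij}=(x_i+R)/h+j\eta.$$

Then $\|\mathbf x^{(j)}-\mathbf x\|\le h$.

Extract the $n+1$ binary digits of $\lfloor u_{ij}\rfloor$ successively, using the comparison (16) with this value of $\eta$. The result is exact unless $u_{ij}\in(m-\eta,m)$ for an integer $m$. For each $i$, this exception occurs for at most one $j$. Hence at least $d+1$ of the $2d+1$ points $\mathbf x^{(j)}$ are computed correctly.

Feed each computed point to its own copy of the network from Step 2. By (9), at least $d+1$ copies return a vector within $\epsilon$ of $\mathbf f(\mathbf x)$. The coordinatewise median is therefore within $\epsilon$ of $\mathbf f(\mathbf x)$, whatever the other copies return. Minima and maxima are exact ReLU operations on all real inputs, so a sorting network [21] computes the median. The total size is at most

$$(2d+1)(W_0+Cd\lambda)+Cqd\log_2^2(2d).$$

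Since $d,q\le|\mathcal G|$, this proves (5).

*Step 4: The error in terms of $W$.* For fixed $(\mathbf f,\mathcal G)$ and small $\epsilon$, the first term of (5) dominates. Solving for $\epsilon$ gives (6) with $d\sqrt\kappa$ in place of the minimum.

For the other bound, apply (5) to a single profile. For small $\delta$, this gives a network of size at most $Cr(8/\delta)^{r/2}$ and error at most $\delta$. Project its output onto $I_v$, and substitute such a network at each general node, as in [1]. The result computes a $\delta$-evaluation. Its error is at most $S\delta$ and its size is at most $CNr(8/\delta)^{r/2}+C|\mathcal G|$. Since $r^{2/r}\le3$, this gives (6) with $N$ in place of the minimum. ♦

**Remark 1.** By (4), the bound (6) implies (2), with an absolute constant. In example (1) we have $r=2$, $N=d^2$, $\kappa=1$, $\Gamma=1$ and $S=O(d)$, so the error bound drops from $O(d^4/W)$ to $O(d^2/W)$. The internal gain $\Gamma$ is not among the features of [1] and can be large for deep graphs. It affects only how large $W$ must be. Note also that the second term of (5) is nearly linear in $|\mathcal G|$. This allows the graph to grow as $\epsilon\to0$, which is essential in Section 4.

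The next theorem shows that (6) cannot be improved by more than a factor $Cd^{2/r}$. It follows from the usual VC dimension argument; compare [4].

**Theorem 3.** *Let $r,\kappa\ge1$, $S>0$ and $W\ge\max\{r,\kappa\}$. There is a compositional function with $d=r$, at most $\kappa$ profiles, total sensitivity $S$ and $\Gamma=1$ for which every ReLU network of size at most $W$ has uniform error at least $cS\kappa^{1/r}W^{-2/r}$.*

**Proof.** Consider the classifiers $(\mathbf x,i)\mapsto\mathbf 1[f_i^{NN}(\mathbf x)>0]$, $1\le i\le\kappa$. For a fixed architecture of size at most $W$, their VC dimension is at most $CW^2$ [22]. There are at most $2^{CW^2}$ architectures. By Sauer's lemma, the union of these classes has VC dimension at most $C_0W^2$, for an absolute constant $C_0\ge1$.

Put $m=\lfloor(C_0W^2/\kappa)^{1/r}\rfloor+1$ and divide a unit cube into $m^r$ equal subcubes. On each subcube, let $g_i$ be plus or minus the distance to its boundary. For every choice of signs, $\mathbf f=(Sg_1,\dots,Sg_\kappa)$ has the stated features. Its components equal $\pm S/(2m)$ at the centers. Since $\kappa m^r>C_0W^2$, some choice of signs is realized by no network. For this choice every network has error at least $S/(2m)$, and $m\le2(C_0W^2/\kappa)^{1/r}$. ♦

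We now allow feedback. Let $\mathcal G$ be a directed graph whose general nodes satisfy Assumption 1 and in which every cycle contains a general node. The maps $\mathbf y(\mathbf x,\gamma)$ and $\xi_v(\mathbf x,\gamma)$ are still defined, and so are $\delta$-evaluations. Call $\mathcal G$ *well posed* if a $0$-evaluation $\gamma^*(\mathbf x)$ exists for each $\mathbf x\in[-R,R]^d$ and (3) holds for some finite $S,\Gamma$, with $\mathbf f(\mathbf x)=\mathbf y(\mathbf x,\gamma^*(\mathbf x))$.

**Theorem 4.** *If $\mathcal G$ is well posed, then for all sufficiently large $W$ there is a ReLU network of size at most $W$ that approximates $\mathbf f$ with uniform error at most $CS(d\sqrt\kappa)^{2/r}W^{-2/r}$.*

**Proof.** The vector $\gamma^*(\mathbf x')$ is an $O(\|\mathbf x-\mathbf x'\|)$-evaluation at $\mathbf x$. Thus (3) implies that $\mathbf f$ is Lipschitz, and by Step 3 above it suffices to work on a finite set of inputs. Also by (3), every $\delta$-evaluation is within $(1+\Gamma)\delta\le2\Gamma\delta$ of $\gamma^*$.

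Choose $A\ge1$ such that all $\xi_v$ are $A$-Lipschitz in $\gamma$, and put $\mathbb L_k=(A2^k)^{-1}\mathbb Z^N$. We construct $6\cdot2^{-k}$-evaluations $\gamma^k\in\mathbb L_k$, starting from $\gamma^0=0$.

Given $\gamma^{k-1}$, consider all $\gamma\in\mathbb L_k$ within $25\Gamma2^{-k}$ of it. There are at most $(50A\Gamma+1)^N$ such candidates. Let $\gamma^k$ be the first one that satisfies

$$\gamma_v\in I_v,\qquad|\gamma_v-g_v^k(\xi_v(\mathbf x,\gamma))|\le4\cdot2^{-k}\qquad\text{for all }v. \tag{10}$$

By (7), it is a $6\cdot2^{-k}$-evaluation.

To see that such a candidate exists, round $\gamma^*$ toward zero in $\mathbb L_k$. The rounded vector is a candidate because $\|\gamma^{k-1}-\gamma^*\|\le24\Gamma2^{-k}$. Rounding keeps $\gamma_v$ in $I_v$ and changes each of $\gamma_v$ and $\xi_v$ by at most $2^{-k}$. Together with (7), this gives (10).

One network from Lemma 1 supplies the table entries for all candidates at stage $k$. The number of requests and the cost of the tests do not depend on $k$. Stop at the least $J$ with $6\cdot2^{-J}S\le\epsilon/2$. After Step 3, the error is at most $\epsilon$ and the size is at most

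$$Cd\sqrt\kappa\,(24S/\epsilon)^{r/2}+C_{\mathcal G}\log^c(2+1/\epsilon),$$

where $C_{\mathcal G}$ does not depend on $\epsilon$. The first term dominates as $\epsilon\to0$. ♦

**Remark 2.** The constant $C_{\mathcal G}$, and hence the threshold on $W$ in Theorem 4, may be exponential in $N$. The following sections use only Theorem 2.

## 4. ReLU approximation of trajectories of control systems

Consider the system

$$\dot{\mathbf u}=\mathbf f(\mathbf u),\qquad\mathbf u(0)=\mathbf x,\qquad t\in[0,T], \tag{11}$$

where $\mathbf f:[-R,R]^d\to\mathbb R^d$ is a compositional function on a DAG satisfying Assumption 1. Control parameters are included as states with zero derivative. Extend $\mathbf f$ to $\mathbb R^d$ by projecting its argument onto the cube, and let $\boldsymbol\phi(t;\mathbf x)$ be the resulting flow. This does not change trajectories that remain in the cube, which are those considered in [1].

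Let $L>0$ be a Lipschitz constant of $\mathbf f$, let $F=\sup\|\mathbf f\|$, and let $\Lambda$ be a common Lipschitz constant of the maps $\xi_v^*$. Put

$$C_T=\frac{e^{LT}-1}{L},\qquad\Gamma_T=\Gamma+9\Lambda C_TS.$$

**Theorem 5.** *For every $\epsilon>0$ there is a ReLU network that approximates $\boldsymbol\phi(T;\cdot)$ within $\epsilon$ on $[-R,R]^d$ and has size at most*

$$Cd\sqrt\kappa\left(\frac{64C_TS}{\epsilon}\right)^{r/2}+dK_0|\mathcal G|(C\Gamma_T)^r\lambda_T^c, \tag{12}$$

*where*

$$K_0=1+(LT)^2+\left(\frac{\sqrt d\,e^{LT}LFT^2}{\epsilon}\right)^{2/3},\qquad \lambda_T=\log_2\!\left(2K_0|\mathcal G|\Gamma_T+\frac{C_TS+Re^{LT}}{\epsilon}\right).$$

*In particular, if $r\ge2$, then for all sufficiently large $W$ there is a network $\boldsymbol\phi^{NN}$ of size at most $W$ with*

$$\|\boldsymbol\phi(T;\mathbf x)-\boldsymbol\phi^{NN}(\mathbf x)\|\le C\,C_TS\,(d\sqrt\kappa)^{2/r}\,W^{-2/r}\qquad\text{for all }\mathbf x\in[-R,R]^d. \tag{13}$$

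**Proof.** We discretize (11), estimate the features of the discrete scheme, and apply Theorem 2.

*Step 1: Discretization.* We use the randomized two-stage Runge–Kutta method (see [23]) and fix one realization that works for all initial states. Let $K=\lceil C_0K_0\lambda_T\rceil$, where $C_0$ is a large absolute constant, and let $h=T/K$. For $\tau_0,\dots,\tau_{K-1}\in[0,1]$, define

$$\mathbf z_0=\mathbf x,\qquad\mathbf z_{j+1}=\mathbf z_j+h\Psi_j(\mathbf z_j),\qquad\Psi_j(\mathbf z)=\mathbf f(\mathbf z+\tau_jh\mathbf f(\mathbf z)). \tag{14}$$

Each $\Psi_j$ has Lipschitz constant $L'=L(1+hL)$. Since $K\ge\max\{1,(LT)^2\}$, we have

$$hL\le1,\qquad L'T\le LT+\min\{1,LT\}. \tag{15}$$

Consequently both $\mathbf z_K$ and $\boldsymbol\phi(T;\cdot)$ are $e^{LT+1}$-Lipschitz in $\mathbf x$. Choose an $(\epsilon e^{-LT-1}/8)$-net $\mathcal X$ of the cube with $\ln|\mathcal X|\le Cd\lambda_T$.

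Let the $\tau_j$ be independent and uniform on $[0,1]$. Fix $\mathbf x\in\mathcal X$, write $\mathbf u(t)=\boldsymbol\phi(t;\mathbf x)$ and $\mathbf u_j=\mathbf u(jh)$, and set

$$\mathbf m_j=\int_{jh}^{(j+1)h}\mathbf f(\mathbf u(t))\,dt-h\,\mathbf f(\mathbf u(jh+\tau_jh)).$$

These vectors are independent and have mean zero. Since $t\mapsto\mathbf f(\mathbf u(t))$ is $LF$-Lipschitz, $\|\mathbf m_j\|\le LFh^2$. Hoeffding's inequality and a union bound give a choice of the $\tau_j$ such that

$$\Big\|\sum_{j<k}\mathbf m_j\Big\|\le LFT^2K^{-3/2}\sqrt{2\ln(4Kd|\mathcal X|)}\qquad\text{for all }k\le K,\ \mathbf x\in\mathcal X.$$

Fix this choice. From $\|\mathbf u(jh+\tau_jh)-\mathbf u_j-\tau_jh\mathbf f(\mathbf u_j)\|\le LFh^2/2$ we obtain

$$\mathbf u_{j+1}=\mathbf u_j+h\Psi_j(\mathbf u_j)+\mathbf m_j+\boldsymbol\rho_j,\qquad\sum_j\|\boldsymbol\rho_j\|\le\tfrac12KL^2Fh^3\le LFT^2K^{-3/2}.$$

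Subtract (14), sum over $j$, and apply the discrete Gronwall inequality. On $\mathcal X$ this gives

$$\|\mathbf u_K-\mathbf z_K\|\le e^{LT+1}LFT^2K^{-3/2}\Big(1+\sqrt{2\ln(4Kd|\mathcal X|)}\Big)\le C\epsilon\,\frac{\sqrt{\lambda_T+\ln C_0}}{(C_0\lambda_T)^{3/2}}.$$

For large $C_0$ this is at most $\epsilon/4$. By the choice of the net, $\|\boldsymbol\phi(T;\mathbf x)-\mathbf z_K\|\le\epsilon/2$ on the whole cube.

*Step 2: Features of the scheme.* The map $\mathbf x\mapsto\mathbf z_K$ is a compositional function. Its graph consists of $2K$ copies of $\mathcal G$ joined by exact nodes, which include the projections onto the cube. It has size at most $CK|\mathcal G|$, and it has the same $r$ and $\kappa$ as $\mathbf f$.

In a $\delta$-evaluation of this graph, each copy of $\mathcal G$ returns the value of $\mathbf f$ at its own input with error at most $S\delta$. If $e_j$ is the resulting error in $\mathbf z_j$, then $e_0=0$ and

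$$e_{j+1}\le(1+hL')e_j+h(1+hL)S\delta.$$

Hence $e_j\le(e^{L'T}-1)S\delta/L\le4C_TS\delta$. The last inequality follows from (15), because $e^{a+b}-1\le(e+1)(e^a-1)$ for $0\le b\le\min\{1,a\}$. Thus $4C_TS$ is a total sensitivity of the scheme.

The input of each copy of $\mathcal G$ is perturbed by at most $(1+hL)e_j+hS\delta\le9C_TS\delta$. Its node arguments are therefore perturbed by at most $\Gamma\delta+9\Lambda C_TS\delta$. So $\Gamma_T$ is an internal gain. Neither feature depends on $K$.

Theorem 2, applied to $\mathbf z_K$ with accuracy $\epsilon/2$, now gives (12). For a fixed system, the second term of (12) is $O(\epsilon^{-2/3}\log^c(1/\epsilon))$. When $r\ge2$, the first term dominates and (13) follows. ♦

**Remark 3.** The bound (13) is that for the vector field itself, multiplied by $C_T$. In [1, Theorem 3], balancing the Euler error against the network error gives only $O(W^{-2/(r+2)})$ in terms of the total size. The exponent in (13) is optimal. Indeed, the system $\dot{\mathbf u}=0$, $\dot z=g(\mathbf u)$, $z(0)=0$, with $\mathbf u\in\mathbb R^r$, has $z(T)=Tg(\mathbf u)$, so Theorem 3 applies with $\kappa=1$. For $r=1$, (12) gives the error $O(W^{-3/2}\log^cW)$. We do not know whether $W^{-2}$ is attainable in that case.

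## 5. Approximating a Lyapunov function for the domain of attraction

The construction of [24], used in [1], augments (11) by the equation $\dot z=U(\mathbf u)$, $z(0)=0$, where $U\ge0$ vanishes exactly on the stable invariant set. Under the conditions given there, the domain of attraction is the set where $\tanh(\alpha z(\infty,\mathbf x))<1$, for any $\alpha>0$. As in [1, Theorem 5], we approximate the finite-horizon function

$$\bar V(\mathbf x)=\tanh(\alpha z(T,\mathbf x)).$$

**Corollary 1.** *Suppose that the augmented vector field satisfies Assumption 1 on $[-R,R]^{d+1}$, with features $r\ge2$, $\kappa$, $S$ and const$\,$ant $C_T$ as in Section 4. Suppose that its trajectories starting in $D\times\{0\}$ remain in this cube up to time $T$. For all sufficiently large $W$ there is a ReLU network $z^{NN}$ of size at most $W$ with*

$$|\bar V(\mathbf x)-\tanh(\alpha z^{NN}(\mathbf x))|\le C\alpha C_TS\,(d\sqrt\kappa)^{2/r}W^{-2/r}\qquad\text{for all }\mathbf x\in D.$$

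**Proof.** Apply (13) to the augmented system, retain the last output, and use that $\tanh$ is 1-Lipschitz. ♦

## 6. Conclusions

We have bounded the leading term of the ReLU complexity of a Lipschitz compositional function in terms of its distinct node functions, its total sensitivity and its input dimension. Repeated occurrences, including nested ones, add a cost that is only polylogarithmic in the accuracy. As a result, the rate $W^{-2/r}$ survives well-posed algebraic feedback and, for $r\ge2$, integration in time.

Like those of [1], the results concern existence. The networks use very large and very precise weights, and nothing is claimed about training them. It remains open whether the factor $d^{2/r}$ is necessary and what the optimal exponent is for trajectories when $r=1$.

## Appendix

Here all networks are required to be exact on a finite set of inputs. Every signal then takes finitely many values, and the following operations are available. *Cost* means network size.

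**(O1) Comparisons and switches.** For a signal $u$ and a bit $\beta$,

$$\mathbf 1[u\ge0]=\sigma(u/\eta+1)-\sigma(u/\eta), \tag{16}$$

$$\beta u=\sigma(u-U(1-\beta))-\sigma(-u-U(1-\beta)).$$

Here $\eta>0$ is chosen so that $u\notin(-\eta,0)$, and $U$ is chosen so that $U\ge|u|$. Thus comparisons, Boolean gates and conditional exchanges of real numbers have constant cost.

**(O2) Arithmetic.** For $0\le u\le2^B$, successive comparisons and subtractions give the binary digits of $\min\{\lfloor u\rfloor,2^B-1\}$ at cost $CB$. With these digits and (O1), any signal can be multiplied by a nonnegative integer signal smaller than $2^B$ at cost $CB$. This cost does not depend on the magnitude of the first signal. For integer signals $0\le u<2^B$ and $\Pi\ge1$, the remainder $u\bmod\Pi$ also costs $CB$: for $t=B-1,\dots,0$, subtract $2^t\Pi$ whenever the result is nonnegative.

**(O3) Short computations.** A fixed polynomial-time algorithm on $b$-bit inputs has Boolean circuits of polynomial size. By (O1), it costs at most $Cb^c$.

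**(O4) Matching.** Suppose that we have $m$ records, each consisting of an integer key and a value, and $Q$ requested keys. At cost $C(m+Q)\log_2^2(m+Q)$, every request can be given the value of a record with the same key, or $0$ if there is none. Equal requests receive equal answers.

To do this, sort records and requests together by key, with records first in case of a tie, using Batcher's sorting network [21]. Scan from left to right. A request copies the value of its left neighbor if their keys agree, and otherwise takes $0$. Then sort back by original position.

**Proposition 1** (*Selection of stored numbers*)**.** *Fix real numbers $w_1,\dots,w_P$ and an integer $Q\ge1$. The map $(j_1,\dots,j_Q)\mapsto(w_{j_1},\dots,w_{j_Q})$ on $\{1,\dots,P\}^Q$ has cost at most $C(P+Q\log_2^6(2PQ))$.*

**Proof.** Put

$$\mu=\lceil\log_2(2PQ)\rceil,\qquad\ell=\mu^2,\qquad m=\max\{\lceil P/\ell^2\rceil,\,2^{18}\ell Q\}.$$

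Pad the list with zeros to length $P'=\ell^2m$. Then $P'\le C(P+Q\mu^6)$ and $\log_2P'\le C\mu$. Divide the list into $G=\ell m$ consecutive blocks of length $\ell$, numbered from $0$.

Connect each block by eight independent uniformly random edges to a set of $m$ buckets. If some $k$ blocks reach at most $6k$ buckets, then at least $2k$ of their $8k$ edges repeat an earlier bucket. For $k\le Q$, the probability that such blocks exist is at most

$$\binom Gk2^{8k}\left(\frac{8k}{m}\right)^{2k}\le\left(\frac{2^{14}e\ell k}{m}\right)^k\le\left(\frac e{16}\right)^k.$$

These bounds sum to less than one. Fix edges for which every set of $1\le k\le Q$ blocks reaches more than $6k$ buckets. More than $2\cdot6k-8k=4k$ of those buckets meet exactly one edge from the set. Hence more than $k/2$ of the blocks have such an edge.

Using (O3) and (O4), mark as active the blocks that contain a requested index. Now repeat the following round $\mu$ times. Select each edge that is the only edge from an active block at its bucket, and deactivate the blocks of the selected edges.

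A round costs $CG$ and removes more than half of the active blocks. Thus every requested block eventually has a selected edge. No bucket receives two selected edges, since it has no active neighbor after receiving the first.

Let $\beta_e$ indicate that edge $e$ was selected, and let $u(e)$ be its block. For each bucket and each $t=1,\dots,\ell$, form the record

$$\Big(\sum_e\beta_e\,(\ell u(e)+t),\ \ \sum_e\beta_e\,w_{\ell u(e)+t}\Big),$$

where the sums run over the edges at that bucket. These expressions are linear in the $\beta_e$ and cost $CG\ell=CP'$ in total. Empty buckets give the key $0$, which is never requested. Every other record has the form $(j,w_j)$, and all requested indices occur.

There are only $m\ell=G$ records. A final use of (O4) therefore answers the requests at cost $CG\mu^2=CP'$. ♦

**Proposition 2** (*Simultaneous table look-up*)**.** *Fix integers $a_1,\dots,a_M\in[0,2^b)$ and $Q\ge1$, where the integer $b$ satisfies $b\ge\log_2(2MQ)$. The map $(i_1,\dots,i_Q)\mapsto(a_{i_1},\dots,a_{i_Q})$ on $\{1,\dots,M\}^Q$ has cost at most $C\sqrt{Mb}+CQb^c$.*

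**Proof.** We may assume that $b$ exceeds a suitable absolute constant.

*Step 1: Distinct prime moduli.* Choose $b^3$ independent uniform integers $\rho_j$ in $[2^{2b},2^{2b+1})$. By the prime number theorem, for each $i\le M\le2^b$ the number $\rho_j+i$ is prime with probability at least $c/b$. The probability that some $i$ yields no prime is at most $2^be^{-cb^2}$. The probability that two of the $\rho_j$ are within $M$ of each other is at most $Cb^62^{-b}$.

Fix a choice for which neither event occurs, and let $p_i$ be the first prime among $\rho_1+i,\rho_2+i,\dots$. These primes are distinct and lie between $2^b$ and $2^{2b+2}$. Primality can be tested in polynomial time [25], so $i\mapsto p_i$ costs $Cb^c$.

*Step 2: Storage.* Divide the table into $P=\lceil M/n\rceil$ rows of at most $n=\lceil\sqrt{M/b}\rceil$ consecutive entries. By the Chinese remainder theorem, row $j$ is represented by an integer $0\le w_j<2^B$, where $B=(2b+2)n$, such that

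$$w_j\equiv a_i\pmod{p_i}\qquad\text{for every }i\text{ in row }j.$$

Both $P$ and $B$ are at most $C(\sqrt{Mb}+b)$.

For each request $t$, use Proposition 1 to retrieve the integer $u_t$ representing the row of $i_t$. Then apply (O4) to the records $(i_t,t)$ and the requests $i_t$. Call $t$ a *leader* if it receives its own index. Each requested index has exactly one leader. Put $\pi_t=p_{i_t}$ for leaders and $\pi_t=1$ otherwise. The $\pi_t$ are pairwise coprime.

*Step 3: One long division for all requests.* Define

$$\Pi=\prod_t\pi_t,\qquad X=\sum_tu_t\frac\Pi{\pi_t},\qquad Y=\sum_t\frac\Pi{\pi_t}.$$

Compute these numbers along a balanced binary tree. Leaf $t$ holds $(\pi_t,u_t,1)$, and two children are combined by

$$(\Pi',X',Y'),\ (\Pi'',X'',Y'')\ \mapsto\ (\Pi'\Pi'',\ X'\Pi''+X''\Pi',\ Y'\Pi''+Y''\Pi').$$

At a vertex with $k$ leaves, every multiplication has a factor of at most $(2b+2)k$ bits. By (O2) it costs $Cbk$, regardless of the lengths of the $u_t$. The whole tree costs $CQb\log_2(2Q)$.

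Both $X$ and $Y$ have at most $C(B+Qb)$ bits. Reduce them modulo $\Pi$, at cost $C(B+Qb)$. This is the only operation whose cost involves $B$. Pass the two remainders down the tree, reducing them at each vertex modulo the product stored there. This again costs $CQb\log_2(2Q)$, and it produces $X\bmod\pi_t$ and $Y\bmod\pi_t$ at every leaf.

*Step 4: Decoding.* For a leader $t$, all terms of $X$ and $Y$ except the $t$-th are divisible by $\pi_t$. Therefore

$$Y\equiv\Pi/\pi_t\not\equiv0,\qquad X\equiv a_{i_t}Y\pmod{\pi_t}.$$

Since $a_{i_t}<\pi_t$, a modular division on $O(b)$ bits recovers $a_{i_t}$, at cost $Cb^c$. Finally, (O4) distributes the leaders' answers to all requests, with the records of non-leaders given the key $0$. The total cost is at most $C(P+B+Qb^c)$, as claimed. ♦

## References

[1] Q. Gong, W. Kang, F. Fahroo, Approximation of compositional functions with ReLU neural networks, Systems Control Lett. 175 (2023) 105508.

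[2] W. Kang, Q. Gong, Feedforward neural networks and compositional functions with applications to dynamical systems, SIAM J. Control Optim. 60 (2022) 786–813.

[3] T. Poggio, H. Mhaskar, L. Rosasco, B. Miranda, Q. Liao, Why and when can deep – but not shallow – networks avoid the curse of dimensionality: a review, Int. J. Autom. Comput. 14 (2017) 503–519.

[4] D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, in: Conference on Learning Theory, 2018, pp. 639–649.

[5] Z. Shen, H. Yang, S. Zhang, Optimal approximation rate of ReLU networks in terms of width and depth, J. Math. Pures Appl. 157 (2022) 101–135.

[6] J.W. Siegel, Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces, J. Mach. Learn. Res. 24 (2023); arXiv:2211.14400.

[7] T. Nagler, Optimal approximation of smooth functions by ReLU neural networks, 2026, arXiv:2610.22693.

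[8] A. Riekert, Deep neural network approximation of composite functions without the curse of dimensionality, 2023, arXiv:2304.05790.

[9] T. Nagler, S. Langer, Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension, 2026, arXiv:2602.03539.

[10] Y. Yang, J. Fan, Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks, 2026, arXiv:2605.31152.

[11] W. Dahmen, Compositional sparsity, approximation classes, and parametric transport equations, 2022, arXiv:2207.06128.

[12] H. Schaeffer, Neural network approximation and structural complexity of semilinear PDEs with lower bounds, 2026, arXiv:2610.40384.

[13] P.L. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Comput. 10 (1998) 2159–2173.

[14] D. Uhlig, On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements, Math. Notes 15 (1974) 558–562.

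[15] J. Holmgren, R. Rothblum, Linear-size Boolean circuits for multiselection, in: Computational Complexity Conference, 2024.

[16] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, Batch codes and their applications, in: ACM Symposium on Theory of Computing, 2004, pp. 262–271.

[17] F.-L. Fan, Z.-Y. Li, C.-Y. Wang, J.-J. Wang, On explicit super-expressive approximation for neural networks, 2026, arXiv:2607.06781.

[18] A. Borodin, R. Moenck, Fast modular transforms, J. Comput. System Sci. 8 (1974) 366–386.

[19] J. Lu, Z. Shen, H. Yang, S. Zhang, Deep network approximation for smooth functions, SIAM J. Math. Anal. 53 (2021) 5465–5506.

[20] J.-L. Lions, Y. Maday, G. Turinici, Résolution d'EDP par un schéma en temps « pararéel », C. R. Acad. Sci. Paris Sér. I 332 (2001) 661–668.

[21] K.E. Batcher, Sorting networks and their applications, in: AFIPS Spring Joint Computer Conference, 1968, pp. 307–314.

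[22] P.W. Goldberg, M.R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995) 131–148.

[23] R. Kruse, Y. Wu, Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients, Comput. Methods Appl. Math. 17 (2017) 479–498.

[24] W. Kang, K. Sun, L. Xu, Data-driven computational methods for the domain of attraction and Zubov's equation, 2021, arXiv:2112.14415.

[25] M. Agrawal, N. Kayal, N. Saxena, PRIMES is in P, Ann. of Math. 160 (2004) 781–793.
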